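# The Minimum Overhead of Interactive Beam-Alignment under Time-Varying Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large antenna array must locate its user before it can deliver its gain, and it must do so through a fading coefficient that it does not know. In this paper, the minimum number of pilots needed to align an $M$-antenna array is characterized over all adaptive policies and all beamforming vectors, for stationary Rayleigh fading with an arbitrary Doppler spectrum. When the complex pilot output is fed back, an explicit determinant recursion gives this number to first order in $M$, uniformly over all spectra. When only the received power is fed back, the corresponding recursion gives it within constant factors for all spectra, and to first order for the standard fading models. Under i.i.d. or Gauss–Markov fading, the overhead is asymptotic to $\ln M/\ln\ln M$. Under Clarke–Jakes fading with normalized Doppler frequency $b<1/2$ and complex feedback, it is asymptotic to $\sqrt{\ln M/\ln\csc(\pi b)}$. Power feedback has a phase transition at $b=1/4$: the overhead is asymptotic to $\sqrt{2\ln M/\ln\csc(2\pi b)}$ below it, and to $\ln M/\ln\ln M$ above it.

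**Index Terms:** Millimeter-wave, beam-alignment, adaptive sensing, noncoherent fading, Doppler spectrum

## I. Introduction

Every slot that a millimeter-wave link spends on beam-alignment is lost to data. It is therefore a basic question how few slots suffice. Hussain and Michelusi [1] study a model in which the direction is fixed over a frame, the path gain fades from slot to slot, and the user reports the received power. They propose to scan the sector with the second largest posterior probability. Related scanning problems are treated in [2], [3]. However, any policy that tests one sector at a time needs a number of slots proportional to the number of sectors.

Wider beams reduce the overhead to order $\ln M$ [4], and posterior matching attains the speed of noiseless bisection on a static channel [5]. In sparse recovery, where the signal is also static, Indyk, Price and Woodruff [6] observe that knowledge of the location raises the signal-to-noise ratio (SNR), which in turn speeds up learning. They obtain $O(\ln\ln M)$ measurements, and this order is optimal [7]. At low SNR, a cost inversely proportional to the SNR is necessary and sufficient [8], [9].

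*The argument of [6] compares measurements that share the same unknown gain, so it fails when the gain changes in every slot.* For communication over such channels, the high-SNR capacity is governed by the predictability of the fading [10], [11]. Those results let the blocklength grow at a fixed SNR. They do not apply to beam-alignment, where the SNR is itself determined by what has been learned.

In this paper, we find the minimum overhead as a function of the Doppler spectrum. We use the exact array response and a continuous direction. Theorem 1 covers all spectra. Theorem 2 gives the following asymptotic equivalents, each with a matching converse.

| Fading | Complex feedback | Power feedback |
|---|---|---|
| i.i.d. (as in [1]), Gauss–Markov | $\ln M/\ln\ln M$ | $\ln M/\ln\ln M$ |
| Doppler band $1/4<b<1/2$ | $\sqrt{\ln M/\ln\csc(\pi b)}$ | $\ln M/\ln\ln M$ |
| Doppler band $0<b<1/4$ | $\sqrt{\ln M/\ln\csc(\pi b)}$ | $\sqrt{2\ln M/\ln\csc(2\pi b)}$ |

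To our knowledge, even the orders of growth in this table are new. In the second row, the fading is perfectly predictable from its past, yet power feedback gains nothing from this to first order.

Several tools are borrowed. The coupling of knowledge and SNR is from [6], [7], and log-uniform signaling is from [10]. The prediction theory is from [12], [13], and the envelope bound in Lemma 1 is Shtarkov's [14]. Bézout's theorem and subharmonicity are used to bound entropies of fading outputs in [15]. Our volume estimate follows the idea of Yomdin's quantitative Sard theorem [16]. The band-edge construction in Lemma 5 is inspired by single-sideband direct detection [17].

Sec. II describes the model. Sec. III gives the converse, the policy and the main theorems. Sec. IV evaluates the constants, and Sec. V concludes. The theorems are proved in the Appendices.

## II. System Model

A base station (BS) with a half-wavelength uniform linear array of $M$ elements serves a single-antenna user. A frame consists of $L$ beam-alignment slots followed by data communication.

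**Channel model:** There is a single path, with departure angle $\vartheta$. Its direction $\Psi=\frac12\sin\vartheta$ is uniform on $\mathbb R/\mathbb Z$ and constant over the frame. Its gains $(\alpha_k)$ are independent of $\Psi$ and form a stationary, circularly symmetric Gaussian process with

$$\mathbb E[\alpha_{k+l}\bar\alpha_k]=\int_{-1/2}^{1/2}e^{2\pi\mathrm i lf}\,dF(f).$$

The probability measure $F$ is the *Doppler spectrum*, and $F'$ is the density of its absolutely continuous part. We write $R_n$ for the covariance matrix of $(\alpha_1,\dots,\alpha_n)$.

We call $F$ *regular* if $\int\ln F'>-\infty$. This includes i.i.d. and Gauss–Markov fading. We say that $F$ has *Doppler band* $b\in(0,1/2)$ if it is supported on $[-b,b]$ and $F'$ is bounded away from zero there. This includes the Clarke–Jakes spectrum, for which $b$ is the maximum Doppler frequency times the slot duration.

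**Beams:** The BS may use any $\mathbf v\in\mathbb C^M$ with $\|\mathbf v\|\le1$. Its pattern is

$$x(\psi)=\sqrt\Lambda\sum_{m}v_me^{2\pi\mathrm i m\psi},$$

where $m$ runs over $M$ consecutive integers starting from $-\lfloor M/2\rfloor$, and $\Lambda$ is the pre-beamforming SNR. With $\rho\triangleq\Lambda M$, we have

$$\int_0^1|x(\psi)|^2d\psi\le\Lambda,\qquad |x(\psi)|^2\le\rho. \tag{1}$$

We call the integral the *energy* of $x$.

**Beam-alignment:** In slot $k$, the BS uses a pattern $x_k$ and the user receives

$$Z_k=\alpha_kx_k(\Psi)+W_k,$$

with independent noise $W_k\sim\mathcal{CN}(0,1)$. The BS learns $Y_k=\phi(Z_k)$. We consider *complex feedback*, $\phi(z)=z$, and *power feedback*, $\phi(z)=|z|^2$. The former also describes uplink training, and the latter is the feedback of [1]. A policy chooses $x_k$ as a possibly randomized function of $Y_1,\dots,Y_{k-1}$. It knows $F$ and $\Lambda$. We write $a_k\triangleq|x_k(\Psi)|^2$ for the SNR in slot $k$.

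**Data communication:** After $L$ slots, the BS selects a data beam $x_{L+1}$. Alignment succeeds if $a_{L+1}\ge\eta\rho$, that is, if a fraction $\eta$ of the full array gain is achieved.

## III. Problem Formulation and Solution

Fix $\epsilon,\eta\in(0,1)$ and $\Lambda_0>0$, and assume $M^{-1/2}\le\Lambda\le\Lambda_0$. We seek

$$L^*\triangleq\min\{L:\ \text{some policy has }\mathbb P(a_{L+1}\ge\eta\rho)\ge1-\epsilon\}.$$

The symbols $c,C$ denote positive constants that may change from line to line. They do not depend on $M$ or on the slot index. They do not depend on $F$ or $\Lambda$ unless these are declared fixed. We use the maximal ergodic inequality: for a stationary nonnegative sequence $(\chi_k)$,

$$\mathbb P\Big(\sup_n\frac1n\sum_{k\le n}\chi_k\ge t\Big)\le\frac{\mathbb E\chi_1}{t}. \tag{2}$$

The solution depends on how much of the memory of the fading is visible in the feedback. A *schedule* is a sequence $A=(A_k)$ of SNR values with $A_k\ge1$. With independent $V_k\sim\mathcal{CN}(0,1)$, let

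$$\beta_k\triangleq\frac{\sqrt{A_k}\,\alpha_k+V_k}{\sqrt{1+A_k}},\qquad O_k\triangleq\phi(\beta_k).$$

Writing $p$ for densities, define

$$\iota_n\triangleq\ln\frac{p(O_1,\dots,O_n)}{p(O_1)\cdots p(O_n)},\qquad T_n(A)\triangleq\mathbb E\,\iota_n,$$

with $\iota_0=T_0=0$. For complex feedback, $T_n(A)=-\ln\det\Sigma_n$, where $\Sigma_n$ is the covariance matrix of $(\beta_1,\dots,\beta_n)$.

The increment $g_n(A)\triangleq T_n(A)-T_{n-1}(A)$ is the mutual information $I(O_n;O_1,\dots,O_{n-1})$. Since $O_n$ depends on the past only through $\alpha_n$,

$$0\le g_n(A)\le\ln(1+A_n). \tag{3}$$

Lowering $A_k$ passes $O_k$ through an independent channel. For power feedback, this holds because the noise is circularly symmetric. Hence, by stationarity and data processing,

$$g_m(A')\ge g_n(A)\quad\text{if } m\ge n \text{ and } A'_{m-j}\ge A_{n-j}\text{ for }0\le j<n. \tag{4}$$

The following lemma limits how fast any policy can raise its SNR.

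**Lemma 1.** *Let $A_k\ge e^2$ for all $k$. Any policy can be coupled with $(\beta_k)$ so that, for all $0\le n\le L$, $a>0$ and $t\in\mathbb R$,*

$$\mathbb P\big(a_k\le A_k\ \forall k\le n,\ \ a_{n+1}\ge a,\ \ \iota_n\le t\big)\le\frac{\Lambda e^t}{a}\prod_{k\le n}\ln A_k. \tag{5}$$

*Proof.* Take another independent white sequence $(V'_k)$. If $a_k\le A_k$, set

$$W_k=x_k(\Psi)V_k/\sqrt{A_k}+\sqrt{1-a_k/A_k}\,V'_k,$$

and otherwise set $W_k=V_k'$. Given $\Psi$, the fading and the past, $W_k$ is $\mathcal{CN}(0,1)$, so the system has the correct law. When $a_k\le A_k$,

$$Z_k=x_k(\Psi)\sqrt{1+1/A_k}\,\beta_k+\sqrt{1-a_k/A_k}\,V'_k. \tag{6}$$

Let $E$ be the event in (5) without the condition on $\iota_n$. By (6) and circular symmetry, the probability of $E$ given $\beta_1,\dots,\beta_n$ is a function of $O_1,\dots,O_n$. A change of measure gives $\mathbb P(E,\iota_n\le t)\le e^t\,\mathbb Q(E)$, where under $\mathbb Q$ the $\beta_k$ in (6) are i.i.d.

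Under $\mathbb Q$, given $\Psi$ and the past, $Z_k\sim\mathcal{CN}(0,1+a_k)$. On $E$, its density is at most

$$\bar p_k(z)\triangleq\sup_{1\le s\le1+A_k}\frac{e^{-|z|^2/s}}{\pi s},\qquad\int_{\mathbb C}\bar p_k=1+\frac{\ln(1+A_k)}e\le\ln A_k .$$

This envelope does not depend on $\Psi$. For fixed observations and fixed policy randomness, (1) shows that $\{\psi:|x_{n+1}(\psi)|^2\ge a\}$ has measure at most $\Lambda/a$. Integrating first over $\psi$ and then over the observations gives $\mathbb Q(E)\le(\Lambda/a)\prod_{k\le n}\ln A_k$. ∎

### A. Beam-Alignment Policy

The policy keeps a list of candidate directions and assigns a random beam amplitude to each. Dividing the observations by the amplitudes of a candidate gives the fading sequence that this candidate would imply. The candidate is dropped when that sequence is implausible, and its energy is reassigned to the survivors.

To define plausibility, let $\Gamma_n\triangleq R_n+\operatorname{diag}(1/A_1,\dots,1/A_n)$ and

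$$\mathcal E_n\triangleq\{z\in\mathbb C^n: z^*\Gamma_n^{-1}z\le n,\ \|z\|^2\le n\},\qquad\mathcal T_n\triangleq\phi^{-1}(\phi(\mathcal E_n)),$$

where $\phi$ acts coordinatewise. Let $\mathcal V_n$ be the volume of $\mathcal T_n$, with $\mathcal V_0=1$. Since $\mathcal T_n$ lies in the ball of radius $\sqrt n$,

$$\mathcal V_n\le(\pi e)^n. \tag{7}$$

**Lemma 2.** *There is $C_0=C_0(\epsilon)$ with the following property. Suppose that a schedule satisfies $A_{L+1}\ge\rho$ and*

$$A_{n+1}\mathcal V_n\le H\,C_0^{-n}\,n!\qquad\text{for all }n\ge0. \tag{8}$$

*Then $L^*\le L+C/\Lambda$ for $M\ge M_0$, where $C$ and $M_0$ depend only on $\epsilon,\eta,\Lambda_0,H$.*

*Proof.* Fix a small $\gamma>0$. The failure probabilities below add up to an absolute multiple of $\gamma$, which we make smaller than $\epsilon$. Each stage is padded to a deterministic length. Note that $\rho\ge\sqrt M\ge1/\Lambda$.

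*Beam synthesis.* Put $q=\lceil\ln\rho\rceil+1$, $N=\lfloor\gamma M/(10q)\rfloor$ and $Q=\lceil3N/\gamma\rceil$. Divide $\mathbb R/\mathbb Z$ into $N$ equal cells, and let $X$ be the cell containing $\Psi$. The next two stages request patterns $x$ that are constant on cells. A request with energy above $\Lambda$ is replaced by zero, so $|x|^2\le\Lambda N\le\rho$.

The BS transmits the convolution $x*D$, where $D$ is the probability density proportional to $(\sin\pi Q\psi/\sin\pi\psi)^{2q}$. This pattern is admissible: its energy is at most $\Lambda$, and its frequencies satisfy $|m|\le q(Q-1)\le0.3M$.

On $[-1/2,1/2]$, the ratio $|\sin\pi Q\psi/\sin\pi\psi|$ is at most $1/(2|\psi|)$. It is at least $2Q/\pi$ for $|\psi|\le1/(2Q)$. Hence the mass of $D$ outside $[-\gamma/N,\gamma/N]$ is at most

$$(\pi/2)^{2q}(2\gamma Q/N)^{1-2q}\le6(\pi/12)^{2q}\le\rho^{-2}.$$

With probability $1-2\gamma$, $\Psi$ is at least $\gamma/N$ from every cell boundary, and then $|(x*D)(\Psi)-x(\Psi)|\le2\rho^{-3/2}$. The next two stages use $O(\rho)$ slots. For such $\Psi$, the relative entropy between the actual observations and those of the requested patterns is therefore $O(\rho^{-2})$. By Pinsker's inequality, we may analyze the requested patterns.

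*Acquisition.* Let $G\ge2eH/\gamma$ be a large constant. Split the cells into groups of $\lfloor\Lambda N/G\rfloor$ cells, the last possibly smaller. The number $P$ of groups lies between $G/\Lambda$ and $3G/\Lambda$.

Visit the groups in order. Probe the current group repeatedly, with $x=\sqrt G$ on it and $x=0$ elsewhere. A probe is a *hit* if $|Z_k|^2>1$. Abandon the group as soon as at most half of its probes have been hits. Accept it, and end the stage, if it survives $P$ probes.

A wrong group gives independent hits with probability $1/e$, so it survives $m$ probes with probability at most $e^{-cm}$. Thus a wrong group is accepted with probability at most $Pe^{-cP}$, and the expected duration is $O(P)$. We stop after $O(P/\gamma)$ slots.

The time at which the correct group is reached depends only on $\Psi$ and on earlier noise. Its misses therefore form a stationary sequence of mean at most $1/G$. By (2), it is abandoned with probability at most $2/G$. For large $G$, this stage takes $C/\Lambda$ slots and, with probability $1-O(\gamma)$, returns a list of at most $\Lambda N/G$ cells containing $X$.

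*Refinement.* Renumber the slots from 1. For every cell $i$ and slot $k$, draw $x_k(i)$ independently, with uniform phase and with $\ln|x_k(i)|^2$ uniform on $[\ln A_k,\ln A_k+k]$. In slot $k$, request these values on the listed cells and zero elsewhere. After slot $n$, keep a listed cell $i$ if the vector $z=(Z_k/x_k(i))_{k\le n}$ satisfies

$$z\in C_1\mathcal T_n,\qquad\prod_{k\le n}|z_k|\ge C_1^{-n}. \tag{9}$$

This test depends only on the feedback. We analyze the lists generated by $Z_k=\alpha_kx_k(X)+W_k$. They are the actual lists as long as $X$ is kept and no request exceeds the energy limit.

For $i=X$, condition on the amplitudes. Then $z_k=\alpha_k+W_k/x_k(X)$, and we have three bounds.

- The covariance of $z$ is at most $\Gamma_n$, so $\mathbb E\exp(z^*\Gamma_n^{-1}z/2)\le2^n$.
- We have $|z_k|^2\le2|\alpha_k|^2+2|W_k|^2$.
- We have $\mathbb E\prod_{k\le n}|\alpha_k/z_k|\le4^n$. Indeed, $\mathbb E|a+\sigma W_k|^{-1}\le4/|a|$ for all $a\ne0$ and $\sigma>0$, because on the disc of radius $|a|/2$ about zero the density of $a+\sigma W_k$ is at most $4/(\pi e|a|^2)$.

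Apply Markov's inequality to the first and third bounds and sum over $n$. Apply (2) to $|\alpha_k|^2+|W_k|^2$ and to $\ln^+(1/|\alpha_k|)$. For a suitable $C_1=C_1(\gamma)$, the cell $X$ then passes (9) for all $n$ with probability at least $1-\gamma$.

For $i\ne X$, condition on the observations. The $z_k$ are independent, with densities at most $1/(\pi k|z_k|^2)$. So $i$ passes (9) at time $n$ with probability at most $C_1^{4n}\mathcal V_n/n!$. Take $C_0=2eC_1^4$. By (8) and Markov's inequality, with probability at least $1-2\gamma$, the number of wrong cells after slot $n$ is, for every $n\ge0$, at most

$$\frac{2^n}\gamma\cdot\frac{\Lambda N}G\cdot\frac{H(2e)^{-n}}{A_{n+1}}\le B_n\triangleq\frac{\Lambda N}{2e^{n+1}A_{n+1}}.$$

If $B_n\ge1$, the list has at most $2B_n$ cells, so the next request has energy at most $\Lambda$. We stop at the first $n$ with $B_n<1$, when only $X$ remains. This takes at most $\min\{L,\lceil\ln\rho\rceil\}$ slots.

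*Final adjustment.* Two more slots reduce the cell to a fraction of a beamwidth. Suppose that $t=\Psi-\psi_0$ is known to lie in $[w,2w]$. For positive integers $B,r$ with $Bw\le1/8$ and $(r+1)B\le M$, use the pattern

$$\sqrt{\Lambda/B}\,\Big(\sum_{m=0}^{B-1}e^{2\pi\mathrm imt}\Big)\Big(\frac{1-e^{2\pi\mathrm iBt}}2\Big)^r,$$

with its frequencies shifted into the admissible range. Its energy is at most $\Lambda$. Its SNR is within a factor 3 of $\Lambda B\sin^{2r}(\pi Bt)$. On $[w,2w]$, this function is at least $\Lambda B(2Bw)^{2r}$, and its logarithm has derivative at least $r/(2w)$.

With probability $1-O(\gamma)$, we have $\gamma\le|\alpha_k|^2\le1/\gamma$ and $|W_k|^2\le1/\gamma$. If $\Lambda B(2Bw)^{2r}\to\infty$, then on this event $\ln|Z_k|^2$ is within a constant of the logarithm above. Hence it locates $t$ in an interval of length $Cw/r$, with $C=C(\gamma)$.

First take $w=1/N$, $B=\lfloor N/8\rfloor$ and $r=\lfloor(\ln\rho)/4\rfloor$. Then $\Lambda B\ge c\rho/\ln\rho$ and $(2Bw)^{2r}\ge5^{-2r}\ge\rho^{-0.81}$, so the condition holds. We obtain an interval of length $C_2/M$.

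Next take $w=C_2/M$, a large constant $r$, and $B=\lfloor M/(8C_2+r+1)\rfloor$. The interval shrinks to an arbitrarily small multiple of $1/M$. Steering the full array to its center gives an SNR of at least $\eta\rho$. ∎

### B. Minimum Overhead

Lemmas 1 and 2 lead to the same schedule. Define $K$ recursively by

$$K_1=1,\qquad K_{n+1}=n!\,e^{T_n(K)}, \tag{10}$$

and let $n^*(\rho)\triangleq\min\{n:K_{n+1}\ge\rho\}$. For complex feedback, (10) reads

$$K_{n+1}=\frac{n!\,\prod_{k\le n}(1+1/K_k)}{\det\big(R_n+\operatorname{diag}(1/K_1,\dots,1/K_n)\big)}.$$

The factor $n!$ comes from the order of magnitude of the received power, which is informative even under i.i.d. fading. The factor $e^{T_n}$ comes from the memory of the fading.

**Theorem 1.** *(a) Consider complex feedback. For every $\delta>0$ there are $c,C,M_0$ such that, for every Doppler spectrum $F$, every $M\ge M_0$ and every $\Lambda\in[M^{-1/2},\Lambda_0]$,*

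$$\frac c\Lambda+(1-\delta)\,n^*(\rho)\le L^*\le\frac C\Lambda+(1+\delta)\,n^*(\rho).$$

*(b) Consider power feedback. With the same uniformity,*

$$c\big(\Lambda^{-1}+n^*(\rho)\big)\le L^*\le C\big(\Lambda^{-1}+n^*(\rho)\big).$$

*(c) Consider power feedback, and fix $F$ and $\Lambda$. If $n^*(\rho)=o(\ln\rho/\ln\ln\rho)$, then $L^*\sim n^*(\rho)$ as $M\to\infty$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Fix $F$ and $\Lambda$, and let $M\to\infty$.*

*(a) If $F$ is regular, then $L^*\sim\ln M/\ln\ln M$ for both types of feedback.*

*(b) If $F$ has Doppler band $b$, then with complex feedback*

$$L^*\sim\sqrt{\frac{\ln M}{\ln\csc(\pi b)}}.$$

*(c) If $F$ has Doppler band $b$, then with power feedback*

$$L^*\sim\begin{cases}\sqrt{\dfrac{2\ln M}{\ln\csc(2\pi b)}},&0<b<1/4,\\[3mm]\dfrac{\ln M}{\ln\ln M},&1/4<b<1/2.\end{cases}$$

*Proof.* See Appendix B. ∎

These expressions do not depend on $\epsilon$, $\eta$ or $\Lambda$. Thus the best alignment probability jumps from 0 to 1 at the stated number of slots. For the same reason, Theorem 2 holds for any fixed prior on $\Psi$ that has a density: a success or failure probability that vanishes under the uniform prior also vanishes under such a prior.

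Growing feedback precision is essential. With $B$ bits per slot, there are at most $2^{BL}$ data beams for each value of the policy randomness. By (1), each serves a set of directions of measure at most $1/(\eta M)$. Hence $BL\ge\log_2((1-\epsilon)\eta M)$.

## IV. Numerical Results

We evaluate the constants of Theorem 2 for the carrier (30 GHz) and slot duration (0.1 ms) of [1]. Under the Clarke–Jakes model, each 1 m/s of speed adds 0.01 to $b$. The table gives the limit of $L^*/\sqrt{\ln M}$. These are values of the asymptotic formulas, not simulations of finite arrays.

| Speed (m/s) | $b$ | Complex feedback | Power feedback |
|---|---|---|---|
| 1 | 0.01 | 0.54 | 0.85 |
| 10 | 0.10 | 0.92 | 1.94 |
| 20 | 0.20 | 1.37 | 6.31 |
| 30 | 0.30 | 2.17 | $\infty$ |

As $b\to0$, discarding the phase costs a factor $\sqrt2$. The cost diverges as $b\to1/4$, which here corresponds to 90 km/h.

## V. Conclusions

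We have shown that the overhead of interactive beam-alignment is the sum of an acquisition cost of order $1/\Lambda$ and a refinement cost determined by the Doppler spectrum through (10). Power feedback is first-order optimal under regular fading. Under band-limited fading it loses a constant factor below $b=1/4$, and an unbounded factor above it.

The results are asymptotic and assume one path, a known spectrum, unquantized feedback and unquantized beamformers. For power feedback, the leading constant remains open for spectra outside Theorems 1(c) and 2, including the critical band $b=1/4$.

## Appendix A: Proof of Theorem 1

We use Lemmas 3 and 4, which are stated and proved after the main argument. Let $\omega_n=n$ for complex feedback and $\omega_n=n\ln(n+1)$ for power feedback. For $\theta>0$ and $H\ge1$, define the schedule $A=A^{\theta,H}$ by

$$A_{n+1}=H\big(n!\,e^{T_n(A)}\big)^\theta,\qquad n\ge0.$$

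Thus $K=A^{1,1}$. The increments of $\ln A$ are

$$d_n\triangleq\ln(A_{n+1}/A_n)=\theta\big(\ln n+g_n(A)\big). \tag{11}$$

They are nonnegative, so $A$ is nondecreasing. By (4), $d_n$ is then nondecreasing too. For $\theta\le2$, (3) gives $\ln A_{n+1}\le3\ln A_n+2\ln n+2$, so

$$\ln A_{n+1}\le C_H3^n. \tag{12}$$

In particular, $n^*(\rho)\to\infty$ uniformly in $F$, and additive constants can be absorbed into $\delta n^*$. Under the hypothesis of part (c), taking $\rho=K_{n+1}$ gives

$$\ln K_{n+1}/\omega_n\to\infty. \tag{13}$$

*Upper bounds.* Let $A=A^{\theta,1}$ with $\theta<1$. In each case, we check that (8) holds with some constant.

In case (a), Lemma 3 gives $A_{n+1}\mathcal V_n\le C^n(n!)^\theta$. This suffices for every $\theta<1$.

In case (b), interpolating between Lemma 3 and (7) gives $\mathcal V_n\le C^ne^{\theta(C\omega_n-T_n)}$. Hence $A_{n+1}\mathcal V_n\le C^n(n!)^\theta e^{C\theta\omega_n}$, which suffices for a small absolute $\theta$.

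In case (c), Lemma 4 and (13) give $\ln A_{n+1}/\omega_n\to\infty$, and so $T_n(A)/\omega_n\to\infty$. Lemma 3 gives $A_{n+1}\mathcal V_n\le e^{C\omega_n-(1-\theta)T_n(A)}$. This suffices for every $\theta<1$.

Lemmas 2 and 4 now yield $L^*\le\mu n^*(\rho)+O(1)+C/\Lambda$. In cases (a) and (c), $\mu$ can be taken arbitrarily close to 1.

*Lower bounds.* First consider any policy with $L$ slots and success probability at least $(1-\epsilon)/2$. Let $\gamma=(1-\epsilon)/5$, and let $A=A^{\theta,H}$ with $\theta>1$ and $H\ge e^2$. Induction using (4) gives $A_{n+1}\ge HK_{n+1}^\theta$.

Apply Lemma 1 with $a=A_{n+1}$ and $t=T_n(A)+C_\gamma\omega_n$, where $C_\gamma$ is from Lemma 3. Put $s=\ln A_{n+1}$ and $\sigma=(1-1/\theta)/2$. We have

$$e^{T_n(A)}\le\frac{e^{s/\theta}}{n!},\qquad\prod_{k\le n}\ln A_k\le s^n,\qquad\frac{s^n}{n!}\le\sigma^{-n}e^{\sigma s}.$$

So the right side of (5) is at most $\Lambda_0\sigma^{-n}e^{C_\gamma\omega_n}A_{n+1}^{-\sigma}$. Summing over the first $n$ at which $a_{n+1}\ge A_{n+1}$, and using Lemma 3,

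$$\mathbb P(a_{L+1}\ge A_{L+1})\le\gamma+\Lambda_0H^{-\sigma}\sum_{n\ge0}\sigma^{-n}e^{C_\gamma\omega_n}K_{n+1}^{-(\theta-1)/2}.$$

Since $K_{n+1}\ge n!$, the series is bounded uniformly in $F$, for every $\theta>1$ in case (a) and for a large $\theta$ in case (b). In case (c), it converges for every $\theta>1$ by (13).

Choose $H$ so that the right side is at most $2\gamma$. The success probability exceeds $2\gamma$, so $A_{L+1}>\eta\rho$. By (11), $A_{L+O(1)}\ge\rho$. Lemma 4 then gives

$$n^*(\rho)\le\mu L+O(1), \tag{14}$$

with $\mu$ arbitrarily close to 1 in cases (a) and (c).

It remains to add $c/\Lambda$, by an argument in the spirit of [8]. Take an optimal policy, with law $\mathbb P$. Let $\mathbb P_0$ be the law obtained when its first $m$ observations are replaced by pure noise. Under $\mathbb P_0$, the first $m$ patterns are independent of $\Psi$ and of the fading. By (1),

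$$D(\mathbb P_0\|\mathbb P)=\sum_{k\le\min\{m,L^*\}}\mathbb E_0|\alpha_kx_k(\Psi)|^2\le m\Lambda.$$

Take $m=\lfloor(1-\epsilon)^2/(2\Lambda)\rfloor$. By Pinsker's inequality, the success probability under $\mathbb P_0$ is at least $(1-\epsilon)/2$. The BS can generate the noise itself. By stationarity, this gives a policy with $(L^*-m)^+$ slots, to which (14) applies. ∎

**Lemma 3.** *There is an absolute constant $C$, and for each $\gamma>0$ a constant $C_\gamma$, such that for every $F$ and every schedule,*

$$\mathcal V_n\le e^{-T_n+C\omega_n},\qquad\mathbb P\big(\iota_n\le T_n+C_\gamma\omega_n\ \ \forall n\big)\ge1-\gamma.$$

*Proof.* Write $\beta=(\beta_1,\dots,\beta_n)$. Since $|\beta_k|^2\le|\alpha_k|^2+|V_k|^2$, (2) shows that $\|\beta\|^2\le4n/\gamma$ for all $n$, with probability at least $1-\gamma/2$.

For complex feedback, $\iota_n=T_n-\beta^*\Sigma_n^{-1}\beta+\|\beta\|^2$. Also $\mathcal V_n\le(\pi e)^n\det\Gamma_n\le(2\pi e)^n\det\Sigma_n$. Both claims follow.

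For power feedback, write $\beta=\Sigma_n^{1/2}\xi$ with $\xi\sim\mathcal{CN}(0,I)$, viewed as a vector in $\mathbb R^{2n}$. Let $f(\xi)=(|\beta_k|^2)_{k\le n}$, and let $p$ be the density of $f(\xi)$. Then

$$\iota_n=\ln p(f(\xi))+\|\beta\|^2,\qquad T_n=n-h(f(\xi)),$$

where $h$ is differential entropy. Put $J=\det(Df\,Df^\top)^{1/2}$ and $J_*=\max_{\|\xi\|=1}J$. The function $J^2$ is a nonzero homogeneous polynomial of degree $2n$. For a set $S$ of $n$ real coordinates, let $J_S=|\det\partial f/\partial\xi_S|$. By Cauchy–Binet, $J^2=\sum_SJ_S^2$, with at most $4^n$ terms. We prove three estimates.

*The density.* For fixed $\xi_{S^c}$ and $u$, the system $f(\xi)=u$ consists of $n$ quadratic equations. By Bézout's theorem, it has at most $2^n$ nondegenerate solutions. The density of $\xi_S$ is at most 1, so the area formula gives $\mathbb E[p(f(\xi))J_S]\le2^n$. Summing over $S$ and applying Jensen's inequality,

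$$\mathbb E[p(f(\xi))J]\le8^n,\qquad T_n\le-\mathbb E\ln J+Cn. \tag{15}$$

*The Jacobian.* Let $t$ be the coordinate of $\xi$ along a unit vector attaining $J_*$. By homogeneity, $J^2=J_*^2\prod_{j=1}^{2n}|t-\zeta_j|$, where the roots $\zeta_j$ depend only on the orthogonal coordinates. The variable $t$ is independent of these and has density at most 1. Hence, for $r>0$,

$$\mathbb E\ln J\ge\ln J_*-Cn,\qquad\mathbb P(J<J_*r^n)\le4nr. \tag{16}$$

*The image of a ball.* Let $\mathcal B_r$ be the ball of radius $r$ about zero in $\mathbb R^{2n}$. We claim that

$$\operatorname{vol}f(\mathcal B_r)\le32^n(r+2)^{2n}J_*. \tag{17}$$

Consider the quadratic map $\Phi(\xi,\lambda)=\xi-Df(\xi)^\top\lambda$ from $\mathbb R^{3n}$ to $\mathbb R^{2n}$. By Sard's theorem, it has a regular value $\xi_0\in\mathcal B_1$. Let $\mathcal M$ be the part of the $n$-dimensional manifold $\Phi^{-1}(\xi_0)$ on which $\|\xi\|\le r+2$.

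Almost every $u\in f(\mathcal B_r)$ is a regular value of $f$. For such $u$, a point of $f^{-1}(u)$ nearest to $\xi_0$, together with its Lagrange multiplier, lies in $\mathcal M$. Therefore

$$\operatorname{vol}f(\mathcal B_r)\le\int_{\mathcal M}|df_1\wedge\dots\wedge df_n|\le(r+2)^nJ_*\sum_S\int_{\mathcal M}|d\xi_S|.$$

For a fixed value of $\xi_S$, the system $\Phi=\xi_0$ has at most $4^n$ nondegenerate solutions, again by Bézout's theorem. So each of the last integrals is at most $4^n(2r+4)^n$. This proves (17).

*Conclusion.* The integer $m=\lceil\|\xi\|\rceil$ has mean at most $\sqrt n+1$, and hence entropy $O(\ln(n+1))$. Conditioning on $m$ and using (17) gives $h(f(\xi))\le\ln J_*+C\omega_n$. Together with (15) and (16), this yields

$$|T_n+\ln J_*|\le C\omega_n. \tag{18}$$

The set $\mathcal E_n$ lies in $\Sigma_n^{1/2}\mathcal B_{\sqrt n}$ stretched by $\sqrt{1+1/A_k}\le\sqrt2$ in coordinate $k$. So $\mathcal V_n\le(2\pi)^n\operatorname{vol}f(\mathcal B_{\sqrt n})$, and the first claim follows from (17) and (18).

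By (15) and (16), outside an event of probability $\gamma/(4n^2)$, we have

$$p(f(\xi))J\le8^{n+1}n^2/\gamma,\qquad J\ge J_*\big(\gamma/(32n^3)\big)^n.$$

A union bound over $n$, the bound on $\|\beta\|^2$ and (18) give the second claim. ∎

**Lemma 4.** *Let $A=A^{\theta,H}$ and $A'=A^{\theta',1}$, with $\theta'<\theta$. For every $n$, there is $m\le\mu n+O(1)$ with $A'_m\ge A_n$, where $\mu=\lceil\theta/\theta'\rceil$. If $\theta\le2$, one can instead take $\mu\to1$ as $\theta'/\theta\to1$. Neither $\mu$ nor the $O(1)$ term depends on $F$.*

*Proof.* Write $\theta'=(1-\tau)\theta$. Let $m(1)$ be the first index with $A'_m\ge H$. It is bounded, because $A'_{m+1}\ge(m!)^{\theta'}$. Let $m(n+1)$ be the first $m>m(n)$ with $A'_m\ge A_{n+1}$.

For $m\ge m(n)$ and $0\le j<n$, we have $A'_{m-j}\ge A'_{m(n-j)}\ge A_{n-j}$. By (4) and (11),

$$\ln(A'_{m+1}/A'_m)\ge(1-\tau)d_n\qquad\text{for }m\ge m(n).$$

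Thus $m(n+1)-m(n)\le\lceil1/(1-\tau)\rceil$, which is the first claim.

Now let $\tau<1/4$, so that $m(n+1)-m(n)\in\{1,2\}$. Call $n$ *late* if this difference is 2. The lead $\ell_n=\ln(A'_{m(n)}/A_n)\ge0$ always satisfies $\ell_{n+1}\ge\ell_n-\tau d_n$. At a late index, $\ell_n<\tau d_n$ and $\ell_{n+1}\ge(1-2\tau)d_n\ge d_n/2$. Since $d_n$ is nondecreasing, consecutive late indices $n<n'$ satisfy

$$\tau d_{n'}>\ell_{n'}\ge d_n/2-\tau(n'-n-1)d_{n'}.$$

Hence either $n'-n\ge\tau^{-1/2}$ or $d_{n'}\ge d_n/(2\sqrt\tau)$. For $n\ge2$, (11) and (12) give $\theta\ln2\le d_n\le C_H3^n$. The number of late indices up to $n$ is therefore at most

$$\Big(\sqrt\tau+\frac{\ln3}{\ln(1/(2\sqrt\tau))}\Big)n+O(1).$$

The coefficient of $n$ tends to zero with $\tau$. ∎

## Appendix B: Proof of Theorem 2

Let $S_n(b)$ be the $n\times n$ covariance matrix whose spectrum is the uniform distribution on $[-b,b]$, taken modulo 1. We use three classical facts, all reviewed in [13].

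1. (Szegő–Kolmogorov.) If $F$ is regular, then $\ln\det R_n\ge n\int\ln F'$.
2. (Rosenblatt [12].) For the uniform spectrum on $[-b,b]$ with $b<1/2$, the root-mean-square error $\sigma_j$ of one-step prediction from $j$ samples satisfies $\sigma_j^{1/j}\to\sin\pi b$. Since $\det S_n(b)=\prod_{j<n}\sigma_j^2$, it follows that $-\ln\det S_n(b)\sim n^2\ln\csc(\pi b)$.
3. (Fekete–Szegő.) For $b<1/2$, there are monic polynomials of degree $j$ whose maximum modulus on $\{e^{2\pi\mathrm if}:|f|\le b\}$ is $(\sin\pi b+o(1))^j$.

In the third fact, reflecting a zero into the unit disc only reduces the modulus on the circle. So we may assume that the absolute values of the coefficients sum to at most $2^j$.

Let $T_n^\infty$ be $T_n$ computed with $\beta_k=\alpha_k$. By data processing, $T_n(A)\le T_n^\infty\le-\ln\det R_n$ for every schedule.

*The law $\ln M/\ln\ln M$.* If $F$ is regular, the first fact gives $T_n^\infty=O(n)$. The same bound holds for power feedback with $b>1/4$. To see this, apply Lemma 5 below with $2b-w\ge1/2$, so that $S_n(2b-w)\succeq cI$.

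Apply Lemma 1 with the constant schedule $A_k=\rho$, for which $a_k\le A_k$ always holds. The negative part of $\iota_L$ has mean at most 1, because $\mathbb Ee^{-\iota_L}\le1$. Markov's inequality thus gives $\mathbb P(\iota_L>CL)\le(1-\epsilon)/2$. For a policy with success probability $1-\epsilon$, (5) with $a=\eta\rho$ yields

$$\frac{1-\epsilon}2\le\frac{e^{CL}(\ln\rho)^L}{\eta M}.$$

Hence $L^*\ge(1-o(1))\ln M/\ln\ln M$.

Conversely, by (7), the schedule $A_{n+1}=(n!)^\theta$ satisfies (8) for every $\theta<1$. Lemma 2 gives $L^*\le(1/\theta+o(1))\ln M/\ln\ln M$, and we let $\theta\to1$.

*The law $\sqrt{\ln M}$.* Set $(\kappa,b')=(1,b)$ for complex feedback, and $(\kappa,b')=(1/2,2b)$ for power feedback with $b<1/4$. Let $\nu=\ln\csc(\pi b')$. We show that

$$T_n(K)\sim\kappa\nu n^2. \tag{19}$$

Then $n^*(\rho)\sim\sqrt{\ln\rho/(\kappa\nu)}$, and Theorem 1(a) or 1(c) completes the proof.

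For complex feedback, the upper bound in (19) follows from $R_n\succeq cS_n(b)$ and the second fact. For power feedback, it follows from Lemma 5 and the second fact, on letting $w\to0$.

For the lower bound, note that $|\alpha_k|^2$ has covariance function $|\mathbb E\,\alpha_{k+l}\bar\alpha_k|^2$. In both cases, therefore, the centered process $\phi(\alpha_k)-\mathbb E\phi(\alpha_k)$ has unit variance and spectrum in $[-b',b']$. Moreover, $\mathbb E|O_k-\phi(\alpha_k)|^2\le C/K_k$.

Take the polynomial of the third fact for $b'$, with degree $j=n-\lceil n/\sqrt{\ln n}\rceil$. It defines an affine predictor of $O_n$ from $O_{n-j},\dots,O_{n-1}$, with root-mean-square error at most

$$e^{-(\nu-o(1))j}+C\,2^jK_{n-j}^{-1/2}=e^{-(\nu-o(1))n}.$$

Here we used $K_{n-j}\ge(n-j-1)!$, which grows faster than any exponential in $n$. The variable $O_n$ has $2\kappa$ real dimensions, and its law does not depend on $n$. The Gaussian maximum-entropy bound therefore gives $g_n(K)\ge(2\kappa\nu-o(1))n$. Summing over $n$ proves (19). ∎

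The last lemma shows that, to the order needed here, nonlinear prediction of the received power does no better than linear prediction on the doubled band.

**Lemma 5.** *Fix $F$ with Doppler band $b$, and fix $w\in(0,b)$. With power feedback,*

$$T_n^\infty\le-\tfrac12\ln\det S_n(2b-w)+O(n).$$

*Proof.* Write $R=R_n$, which is nonsingular, and $\alpha=(\alpha_1,\dots,\alpha_n)$. For $x,y\in\mathbb C^n$, let $D_x=\operatorname{diag}(x)$ and

$$\Delta(x,y)=\det\big(D_yRD_y^*+D_x\bar RD_x^*\big).$$

The proof of (15) applies with $\beta=\alpha$ and $\Sigma_n=R$. The Gram matrix $Df\,Df^\top$ has entries $4\operatorname{Re}(\bar\alpha_jR_{jk}\alpha_k)$, so $J^2=2^n\Delta(\alpha,\bar\alpha)$. It thus suffices to prove

$$\mathbb E\ln\Delta(\alpha,\bar\alpha)\ge\ln\det S_n(2b-w)-O(n). \tag{20}$$

By Cauchy–Binet, $\Delta$ is a sum of squared moduli of polynomials in $(x,y)$. Hence $\ln\Delta$ satisfies the sub-mean-value inequality on every complex line. Also, $\Delta$ is unchanged when $y$ is multiplied by a scalar of modulus one.

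*Decoupling $\alpha$ from its conjugate.* Let $X',Y'$ be independent $\mathcal{CN}(0,R/2)$ vectors. For $|\zeta|=1$, the vector $X'+\zeta Y'$ has the law of $\alpha$, and

$$\Delta\big(X'+\zeta Y',\ \overline{X'+\zeta Y'}\big)=\Delta\big(X'+\zeta Y',\ \zeta\bar X'+\bar Y'\big).$$

The arguments on the right are holomorphic in $\zeta$. Averaging the logarithm over the unit circle and comparing with $\zeta=0$ gives

$$\mathbb E\ln\Delta(\alpha,\bar\alpha)\ge\mathbb E\ln\Delta(X',\bar Y').$$

*Moving to the band edge.* Let $R^{(1)}$ and $R^{(2)}$ be the covariance matrices of the uniform spectra on $[b-w,b]$ and $[-2b+w,0]$. Their entrywise product $R^{(1)}\circ R^{(2)}$ corresponds to the convolution of these spectra, which has a bounded density supported on $[-b,b]$. So there is $c>0$, independent of $n$, with

$$cR^{(1)}\preceq R/2,\qquad cR^{(1)}\circ R^{(2)}\preceq R.$$

Write $X'=X+X''$ and $Y'=Y+Y''$, where the four summands are independent circular Gaussian vectors and $X,Y\sim\mathcal{CN}(0,cR^{(1)})$. The law of $(X+\zeta X'',\bar Y+\zeta\bar Y'')$ is the same for all $|\zeta|=1$. A second use of the sub-mean-value inequality gives

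$$\mathbb E\ln\Delta(X',\bar Y')\ge\mathbb E\ln\Delta(X,\bar Y).$$

*Filling the doubled band.* Define

$$\mathbf N=[D_{\bar Y}\ \ D_X],\qquad\mathbf R=\operatorname{diag}(R,\bar R),\qquad\mathbf P=\operatorname{diag}\big(D_XR^{(2)}D_X^*,\ D_{\bar Y}\bar R^{(2)}D_{\bar Y}^*\big).$$

Then $\det(\mathbf N\mathbf R\mathbf N^*)=\Delta(X,\bar Y)$, and $\mathbb E\,\mathbf P\preceq\mathbf R$ by the choice of $c$. Since $R^{(2)}+\bar R^{(2)}=2S_n(2b-w)$,

$$\det(\mathbf N\mathbf P\mathbf N^*)=2^n\det S_n(2b-w)\prod_{k\le n}|X_kY_k|^2.$$

The matrix $\mathbf U=(\mathbf N\mathbf R\mathbf N^*)^{-1/2}\mathbf N\mathbf R^{1/2}$ has orthonormal rows. Therefore

$$\ln\frac{\det(\mathbf N\mathbf P\mathbf N^*)}{\det(\mathbf N\mathbf R\mathbf N^*)}=\ln\det\big(\mathbf U\mathbf R^{-1/2}\mathbf P\mathbf R^{-1/2}\mathbf U^*\big)\le\operatorname{tr}(\mathbf R^{-1}\mathbf P).$$

The right side has mean at most $2n$, and $\mathbb E\ln|X_kY_k|$ is a finite constant. Hence $\mathbb E\ln\Delta(X,\bar Y)\ge\ln\det S_n(2b-w)-O(n)$, which proves (20). ∎
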